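# ERROR BOUNDS FOR LOCAL SOLUTIONS OF NONCONVEX CUBIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

We bound the distance from a feasible point to the set of local minimizers of a polynomial of degree at most three on a polyhedron. Convexity, nondegeneracy and isolatedness are not assumed. On bounded sets, and for $0<r\le 1$, the smaller of this distance and $r$ is at most a constant times the sixth root of the largest decrease of the objective available within distance $r$. The exponent $1/6$ is independent of the dimension and cannot be improved. The proof starts from a representation theorem: a polyhedral cone on which a cubic form is nonnegative is a finite union of simplicial cones, on each of which the form has nonnegative coefficients. Near any local minimizer, this representation also yields the Łojasiewicz gradient inequality with exponent $2/3$, an error bound with exponent $1/2$ in the natural residual and, on the orthant, one with exponent $1/3$ in the residual of Mangasarian and Shiau. None of these results has a dimension-free analogue in degree four. The constants are not explicit.

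*Key words:* Error bounds, cubic programming, complementarity problems, local minimizers, Łojasiewicz inequality, certificates of nonnegativity.

## 1. Introduction

Let $p$ be a real polynomial of degree at most three on $R^n$, and let $L$ be the set of local minimizers of the program

$$\min\ p(x)\quad\text{subject to}\quad x\in P:=\{x\mid Ax\ge b\},\tag{1.1}$$

where $P\neq\emptyset$. When $P=R^n_+$, each point of $L$ solves the complementarity problem

$$F(x)\ge0,\quad x\ge0,\quad x\cdot F(x)=0,\qquad F:=\nabla p.\tag{1.2}$$

If $p$ is a convex quadratic, (1.2) is a monotone linear complementarity problem. For such problems Mangasarian and Shiau [16] bounded the distance to the solution set in terms of the residual

$$s(x):=|(x\cdot F(x),\,-F(x),\,-x)_+|\tag{1.3}$$

and its square root, and they showed that the square root is needed. Their proof rests on the polyhedral description of Adler and Gale [1], which comes from writing $x\cdot F(x)$ as a sum of nonnegative terms. We ask what remains when monotonicity and linearity are both given up. Can the distance from $x$ to $L$ still be read from a residual at $x$, with an exponent that does not deteriorate as $n$ grows?

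On a general bounded set, the violations of the first- and second-order optimality conditions will not do: their exponents can be as small as $2^{-cn}$ (Example 2.12). We use instead the decrease available within radius $r$,

$$\varphi_r(x):=p(x)-\min\{p(y)\mid y\in P,\ |y-x|\le r\},\qquad x\in P.\tag{1.4}$$

This is the criticality measure of Cartis, Gould and Toint [8] for the full Taylor model. It involves neither the optimal value nor any solution. Our principal result, Theorem 2.10, states that for every bounded $X\subset P$ there is a $\tau$ such that

$$\min\{r,\operatorname{dist}(x,L)\}\le\tau\,\varphi_r(x)^{1/6}\qquad(x\in X,\ 0<r\le1).\tag{1.5}$$

Thus a point that admits little descent is close to a true local minimizer. Example 2.11 shows that the sixth root is needed already for $n=3$. One consequence, proved first as Theorem 2.5, is a necessary and sufficient optimality condition: $x\in L$ if and only if $\varphi_r(x)=o(r^6)$.

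The role of the Adler–Gale identity is played by Theorem 2.4. It says that a nonnegative cubic is, piecewise, a sum of products of nonnegative linear functions. From it we deduce that near its minimum value a cubic program satisfies the inequality for which monotonicity is normally used (Theorem 2.6). Near any point of $L$, the residual (1.3), the natural residual and the gradient inequality then have the sharp exponents $1/3$, $1/2$ and $2/3$ (Corollary 2.7). Degree three is the last for which such results are possible (Example 2.13).

For quadratic $p$, local minimizers were characterized by Contesse [9], and dimension-free error bounds were given by Robinson [20], Luo and Tseng [15], and Luo and Sturm [14]. Yi, Li and Pong [23] obtain the exponent $1/d$ for a convex polynomial of degree $d$. For nonconvex polynomials of higher degree, the general estimates [6, 10, 19] are exponential in $n$. For a cubic, for instance, the estimate in [10] gives the gradient exponent $1-1/(3\cdot6^{n-1})$.

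Ahmadi and Zhang [2] characterized the local minimizers of an *unconstrained* cubic. There a parabola suffices for descent; under constraints it does not. That a cubic bounded below on a polyhedron attains its infimum is due to Andronov, Belousov and Shironin [3]; see also Klatte [11]. Ari, Del Pia and Hildebrand [4, Lemma 3.2] describe the zeros of a nonnegative cubic form on a polyhedral cone. The attainment and polyhedrality statements in Theorem 2.6 are therefore not new.

Subdivision certificates like that of Theorem 2.4 are familiar for *strictly* positive forms [7], and they can fail when zeros are present [21]. Two of our devices have precedents. Orthonormal flags describe germs of polyhedra in the theory of vector lattices [18], and a dominance order on monomials is used in the study of difference substitutions [22].

Our notation is as follows. The Euclidean norm is $|\cdot|$, $B(x,r)$ is the closed ball, and $x_+$ is the componentwise positive part. The distance to the empty set is $\infty$. We write $\Pi_P$ for the projection onto $P$, $N_P(x)$ for the normal cone, and $p_3$ for the homogeneous cubic part of $p$. For $x\in R^n$ we put $\hat x=(1,x)\in R^{n+1}$, and we identify a direction $d\in R^n$ with $(0,d)$. The *polar form* of $p$ is the symmetric trilinear form $T$ on $R^{n+1}$ with $p(x)=T(\hat x,\hat x,\hat x)$. It satisfies

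$$\nabla p(x)\cdot d=3T(\hat x,\hat x,d),\qquad d\cdot\nabla^2p(x)d=6T(\hat x,d,d).$$

## 2. Principal results

Let $T$ be a symmetric trilinear form on $R^{n+1}$, and put $f(x)=T(x,x,x)$. We call a cone *positive* if $T(x,y,z)\ge0$ for all $x,y,z$ in it. For a cone generated by $u_1,\dots,u_m$, this means that the polynomial $f(\sum\lambda_iu_i)$ has nonnegative coefficients.

A *flag* is an orthonormal sequence $v=(v_0,\dots,v_k)$ in $R^{n+1}$. It is *complete* if $k=n$. For $0<\delta\le1$ define the simplicial cone

$$\Gamma(v,\delta):=\Big\{\sum_{i=0}^ks_iv_i\ \Big|\ s_k\ge0,\ \ s_{i+1}\le\delta s_i\ \ (0\le i<k)\Big\}.\tag{2.1}$$

For the empty flag this cone is $\{0\}$. Three lemmas on these cones come first.

**Lemma 2.1.** *Assign a number $\delta(v)\in(0,1]$ to every complete flag $v$. For each unit vector $v_0$, finitely many of the cones $\Gamma(v,\delta(v))$ with first vector $v_0$ cover a neighborhood of $v_0$. Consequently finitely many of the cones $\Gamma(v,\delta(v))$ cover $R^{n+1}$.*

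**Proof.** For a flag $v=(v_0,\dots,v_k)$, let $\Gamma^+(v,\delta)$ consist of the points $\sum s_iv_i+w$, where $s$ is as in (2.1), $w\perp v_0,\dots,v_k$, and $|w|\le\delta s_k$. We show by downward induction on $k$ that some $\Gamma^+(v,\delta)$ is covered by finitely many of the given cones whose flags extend $v$. This is trivial for $k=n$.

Let $k<n$. For each unit vector $u$ orthogonal to $v_0,\dots,v_k$, the induction hypothesis gives a number $\delta_u$ for the flag $(v,u)$. The conditions $|w-(w\cdot u)u|<\delta_u\,w\cdot u$ define an open cover of the unit sphere of $\{v_0,\dots,v_k\}^\perp$. Take a finite subcover, and let $\delta$ be the least of its numbers $\delta_u$. Then $\Gamma^+(v,\delta)$ lies in the union of the corresponding sets $\Gamma^+((v,u),\delta_u)$, which completes the induction.

The case $k=0$ is the first assertion. The second follows from compactness of the unit sphere. □

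**Lemma 2.2.** *Let $K$ be the cone defined by finitely many linear inequalities $a_j(x)\ge0$, and let $v$ be a flag. Let $v'$ be the longest initial segment of $v$ along which the first nonzero value of each $a_j$, if there is one, is positive. Then $K\cap\Gamma(v,\delta)=\Gamma(v',\delta)$ for all small $\delta$.*

**Proof.** If $a_j(v_i)$ is the first nonzero value of $a_j$, then $a_j=s_i(a_j(v_i)+O(\delta))$ on $\Gamma(v,\delta)$. For small $\delta$, the inequality $a_j\ge0$ is therefore automatic if $a_j(v_i)>0$. If $a_j(v_i)<0$, it is equivalent to $s_i=s_{i+1}=\dots=0$. □

The next lemma uses the degree in an essential way.

**Lemma 2.3.** *For every nonempty flag $v$, one of the following holds.*

(i) *The cone $\Gamma(v,\delta)$ is positive for all small $\delta$.*

(ii) *For each $\delta\in(0,1]$ there are $c>0$ and $d_1,d_2,d_3\perp v_0$ such that $x(r):=v_0+rd_1+r^2d_2+r^3d_3$ lies in $\Gamma(v,\delta)$ and satisfies $f(x(r))\le-cr^6$ for $0\le r\le1$.*

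**Proof.** Put $T_{ijl}=T(v_i,v_j,v_l)$. Order the triples $(i,j,l)$ with $T_{ijl}\ne0$ componentwise, and consider the minimal ones.

Suppose that $T_{ijl}>0$ for every minimal triple. For three points of $\Gamma(v,\delta)$ with coordinates $s,s',s''$, the value of $T$ is $\sum T_{ijl}s_is'_js''_l$. The product $s_is'_js''_l$ of a nonminimal triple is at most $\delta$ times the product of a minimal triple below it. Hence the sum is nonnegative for small $\delta$, and (i) holds.

Otherwise, by symmetry, there is a minimal triple with $i\le j\le l$ and $T_{ijl}<0$. For $0<\kappa\le1$ set $x(r)=\sum_h\delta^hw_hv_h$, where $w_0=1$ and

$$w_h=r\ \ (0<h\le i),\qquad w_h=\kappa^2r^2\ \ (i<h\le j),\qquad w_h=\kappa^3r^3\ \ (j<h\le l),\qquad w_h=0\ \ (h>l).$$

The $w_h$ are nonincreasing, so $x(r)\in\Gamma(v,\delta)$. Moreover $w_iw_jw_l\ge\kappa^5r^6$.

By minimality, any other triple $i'\le j'\le l'\le l$ with $T_{i'j'l'}\neq0$ has $i'>i$ or $j'>j$. In the first case all three of its weights are at most $\kappa^2r^2$. In the second case two of them are at most $\kappa^3r^3$. Either way $w_{i'}w_{j'}w_{l'}\le\kappa^6r^6$. Thus

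$$f(x(r))\le(-c_1\kappa^5+c_2\kappa^6)r^6,$$

with $c_1>0$ and $c_2$ independent of $\kappa$ and $r$. A small $\kappa$ gives (ii). □

**Theorem 2.4** (Representation of nonnegative cubic forms). *A cubic form is nonnegative on a polyhedral cone $K$ if and only if $K$ is a finite union of positive simplicial cones.*

**Proof.** Sufficiency is clear. Suppose that $f\ge0$ on $K$. For each complete flag $v$, Lemma 2.2 gives $K\cap\Gamma(v,\delta)=\Gamma(v',\delta)$ for small $\delta$. Alternative (ii) of Lemma 2.3 is impossible for $v'$, so this cone is positive for some $\delta=\delta(v)$. Now apply Lemma 2.1. □

Positivity passes to subcones, so when $K$ is pointed the cover can be refined to a triangulation. In particular, a cubic that is nonnegative on a polytope has nonnegative Bernstein coefficients of degree three on every simplex of some triangulation, whatever its zeros.

From now on,

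$$K:=\{(\xi,x)\mid Ax\ge\xi b,\ \xi\ge0\}.$$

This is the closure of the cone generated by the points $\hat x$ with $x\in P$.

**Theorem 2.5** (Characterization of local minimizers). *A point $x^*\in P$ fails to be a local minimizer of* (1.1) *if and only if there are $c>0$ and $d_1,d_2,d_3\in R^n$ such that, for $0\le r\le1$,*

$$x(r):=x^*+rd_1+r^2d_2+r^3d_3\in P,\qquad p(x(r))\le p(x^*)-cr^6.\tag{2.2}$$

*In particular, $x^*\in L$ if and only if $\varphi_r(x^*)=o(r^6)$ as $r\to0$.*

**Proof.** Clearly (2.2) excludes $x^*\in L$. For the converse, assume $x^*=0$ and $p(0)=0$, and let $T$ be the polar form of $p$. Consider the complete flags $v$ with $v_0=(1,0)$, and their initial segments $v'$ from Lemma 2.2.

If some $v'$ satisfies Lemma 2.3(ii), then for small $\delta$ its curve lies in $K$ and has first coordinate $1$. This gives (2.2). Otherwise each $K\cap\Gamma(v,\delta)$ is positive for small $\delta$. Lemma 2.1 then shows that $f\ge0$ on a neighborhood of $v_0$ in $K$, so $x^*\in L$.

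The last assertion follows because $|x(r)-x^*|=O(r)$. □

The second inequality of the next theorem holds for convex $p$, without the factor 2, for every minimizer $\bar x$. For a nonconvex cubic it holds once $\bar x$ is chosen suitably.

**Theorem 2.6** (Error bound for nearly optimal points). *Suppose that $p^*:=\inf_Pp$ is finite. Then the set $\bar S$ of global minimizers is a nonempty finite union of polyhedra. There are $\delta,\tau>0$ such that, for each $x\in P$ with $p(x)\le p^*+\delta$, some $\bar x\in\bar S$ satisfies*

$$|x-\bar x|^3\le\tau\,(p(x)-p^*),\qquad p(x)-p^*\le2\,\nabla p(x)\cdot(x-\bar x).\tag{2.3}$$

**Proof.** Let $T$ be the polar form of $p-p^*$. Its cubic form is nonnegative on $K$, so Theorem 2.4 applies. Scale each generator of the resulting cones so that its first coordinate is $1$ or $0$. Let $\gamma$ be the least positive value of $T$ on a triple of generators of a common cone, with $\gamma=1$ if there is none.

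Given $x\in P$, write $\hat x=\sum\lambda_iu_i$ with $\lambda\ge0$ in one of the cones. Let $J$ index the generators with first coordinate $1$, so that $\sum_J\lambda_i=1$. Then

$$g:=p(x)-p^*=\sum T(u_i,u_j,u_l)\,\lambda_i\lambda_j\lambda_l\tag{2.4}$$

is a sum of nonnegative terms. Whether it vanishes depends only on the support of $\lambda$. Hence $\bar S$ is a finite union of polyhedra.

Put $\theta=(g/\gamma)^{1/3}$ and $I=\{i\mid\lambda_i\le\theta\}$. Each triple with a positive coefficient in (2.4) meets $I$, since otherwise its term would exceed $g$. If $g\le\delta$ and $\delta$ is small enough, then

$$\mu:=\sum_{i\in I\cap J}\lambda_i\le(n+1)\theta\le\tfrac15 .$$

Define $\bar\lambda_i=(1-\omega_i)\lambda_i$, where

$$\omega_i=1\ \text{ on }I,\qquad \omega_i=-\frac{\mu}{1-\mu}\ \text{ on }J\setminus I,\qquad\omega_i=0\ \text{ elsewhere}.$$

Then $\sum\bar\lambda_iu_i=(1,\bar x)$ for some $\bar x\in P$, and (2.4) shows that $p(\bar x)=p^*$. Also $\sum|\lambda_i-\bar\lambda_i|\le2(n+1)\theta$, which gives the first inequality in (2.3). Finally, every $\omega_i\ge-1/4$, so

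$$\nabla p(x)\cdot(x-\bar x)=\sum T(u_i,u_j,u_l)\,\lambda_i\lambda_j\lambda_l\,(\omega_i+\omega_j+\omega_l)\ge g/2.\qquad□$$

For $x\in P$ put $\sigma(x):=\operatorname{dist}(0,\nabla p(x)+N_P(x))$.

**Corollary 2.7** (First-order error bounds near a local minimizer). *Each $x^*\in L$ has a neighborhood $U$ and a constant $\tau$ such that*

$$\operatorname{dist}(x,L)^3\le\tau\,(p(x)-p(x^*)),\qquad(p(x)-p(x^*))^{2/3}\le\tau\,\sigma(x)\qquad(x\in U\cap P),\tag{2.5}$$

$$\operatorname{dist}(x,L)\le\tau\,|x-\Pi_P(x-\nabla p(x))|^{1/2}\qquad(x\in U).\tag{2.6}$$

*If $P=R^n_+$, then also $\operatorname{dist}(x,L)\le\tau\,s(x)^{1/3}$ for $x\in U$, where $s$ is given by* (1.3).

**Proof.** Apply Theorem 2.6 to the intersection of $P$ with a box centered at $x^*$ on which $x^*$ is a global minimizer. For $x\in P$ near $x^*$, the point $\bar x$ is interior to the box, so $\bar x\in L$. Since $w\cdot(x-\bar x)\ge0$ for $w\in N_P(x)$,

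$$\nabla p(x)\cdot(x-\bar x)\le\sigma(x)\,|x-\bar x|.$$

Together with (2.3), this gives (2.5) and $|x-\bar x|^2=O(\sigma(x))$.

For any $x$ near $x^*$, the point $x'=\Pi_P(x-\nabla p(x))$ is near $x^*$. Since $x-\nabla p(x)-x'\in N_P(x')$, we have $\sigma(x')=O(|x-x'|)$. Applying the preceding estimate at $x'$ gives (2.6).

If $P=R^n_+$ and $x\ge0$, then as in [16, Lemma 2.5],

$$F(x)\cdot(x-\bar x)\le x\cdot F(x)+\bar x\cdot(-F(x))_+=O(s(x)).$$

By (2.3), $|x-\bar x|^3=O(s(x))$. For general $x$, use $|x-x_+|\le s(x)$ and $s(x_+)=O(s(x))$. □

The program $\min\{x^3\mid x\ge0\}$ shows that none of these exponents can be improved.

Theorem 2.5 concerns one point at a time, and its constant may degenerate as the point moves. Two further lemmas lead to a uniform statement. They concern sequences indexed by $\nu$, among them positive numbers $t=t_\nu\to0$. We suppress the index. The symbols $O$ and $o$ refer to $\nu\to\infty$, and they are uniform in any variables ranging over a stated set.

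A sequence $z$ in a fixed affine subspace $V$ is called *generic in $V$* if

$$\liminf|\ell(z)|/t>0\quad\text{for every affine function $\ell$ that is not identically zero on $V$}.\tag{2.7}$$

This property survives a displacement of size $o(t)$ within $V$.

We shall use the gradient inequality of Łojasiewicz [13]. For a polynomial $h$ and a point $a$, there are $C$ and $\theta\in(0,1)$ such that $|h(y)-h(a)|^\theta\le C|\nabla h(y)|$ for $y$ near $a$. We need only its consequence $h(y)-h(a)=O(|\nabla h(y)|)$.

**Lemma 2.8.** *Let $x$ be a bounded sequence in $P$ with $\varphi_t(x)=o(t^6)$. Along a subsequence, there are an affine subspace $V$ on which $p$ is constant, and a sequence $z\in V\cap P$ generic in $V$, such that $|z-x|=o(t)$ and $\varphi_{t/2}(z)=o(t^6)$.*

**Proof.** *Step 1: a nearly stationary point.* Choose $\varepsilon>0$ with $\varepsilon=o(t^4)$ and $\varphi_t(x)=o(\varepsilon t^2)$. Let $y$ minimize $p(y)+\varepsilon|y-x|^2$ over $P\cap B(x,t)$. Then $p(y)\le p(x)$ and $\varepsilon|y-x|^2\le\varphi_t(x)$. Hence $|y-x|=o(t)$ and

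$$p\ge p(y)-o(t^6)\quad\text{on }P\cap B(x,t).\tag{2.8}$$

We may assume that $y$ stays in the relative interior of one face of $P$ and converges. Translate the limit to $0$, and normalize $p(0)=0$. Let $E$ be the linear span of the face. The optimality conditions for $y$ give

$$\nabla p(y)\cdot d=o(t^5)|d|,\qquad d\cdot\nabla^2p(y)d\ge-2\varepsilon|d|^2\qquad(d\in E).\tag{2.9}$$

The gradient inequality, applied to the restriction of $p$ to $E$, gives $p(y)=o(t^5)$.

*Step 2: separation of scales.* Along a subsequence,

$$\hat y=\sum_{i=0}^ms_iv_i,\qquad v_0=(1,0),\quad s_0=1,\quad s_i>0,\quad s_{i+1}/s_i\to0,\tag{2.10}$$

where $v=(v_0,\dots,v_m)$ is a fixed flag with $v_1,\dots,v_m\in E$. To obtain this, let $v_1$ be a limit of $y/|y|$, subtract the component along $v_1$, and repeat until the remainder vanishes along a subsequence.

Since $\hat y\in K$, the first nonzero value along $v$ of each form defining $K$ is positive. By Lemma 2.2, $\Gamma(v,\delta)\subset K$ for some $\delta>0$.

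We may also assume that all ratios $s_i/t$ and $s_i/t^2$ converge in $[0,\infty]$. Let $k$ be the last index with $\lim s_i/t>0$, and let $k'\ge k$ be the last index with $\lim s_i/t^2>0$.

Let $T$ be the polar form of $p$, and let $W$ be the span of $v$. Each $w\in W$ equals $\lambda\hat y+d$, with $d\in E$ and $|\lambda|+|d|=O(|w|)$. So (2.9) and $p(y)=o(t^5)$ give

$$T(\hat y,\hat y,w)=o(t^5)|w|,\qquad T(\hat y,w,w)\ge-o(t^4)|w|^2\qquad(w\in W).\tag{2.11}$$

Thus $T(\hat y,\cdot,\cdot)$ becomes positive semidefinite on $W$ after adding $o(t^4)$ times the scalar product. By the Cauchy–Schwarz inequality, any bounded sequence $Y\in W$ satisfies

$$T(\hat y,Y,Y)=o(t^4)\ \Longrightarrow\ T(\hat y,Y,w)=o(t^2)\ \text{ for each }w\in W.\tag{2.12}$$

*Step 3: vanishing coefficients.* We prove by induction on $i$ that

$$T(v_i,v_l,w)=0\qquad(i\le k,\ \ l\le k',\ \ w\in W).\tag{2.13}$$

Put $R=\sum_{h<i}s_hv_h$ and $Y=\hat y-R$. The induction hypothesis gives $T(R,R,w)=0$, that is,

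$$T(Y,Y,w)=2T(\hat y,Y,w)-T(\hat y,\hat y,w)\qquad(w\in W).\tag{2.14}$$

Taking $w=\hat y$ and using (2.11), we get $T(\hat y,Y,Y)=o(t^5)$. Now (2.12) and (2.14) give $T(Y,Y,w)=o(t^2)=o(s_i^2)$ for each fixed $w$. Since $Y/s_i\to v_i$, it follows that $T(v_i,v_i,w)=0$ for all $w\in W$.

In particular $T(\hat y,v_i,v_i)=0$, so (2.12) yields

$$\sum_ls_l\,T(v_i,v_l,w)=o(t^2).$$

The first nonzero term of this sum dominates the others, so its index must exceed $k'$. This proves (2.13).

*Step 4: the value of $p(y)$.* Write $y=z+a+e$, where $z$, $a$ and $e$ collect the terms of (2.10) with $1\le i\le k$, with $k<i\le k'$, and with $i>k'$, respectively. Then $a=o(t)$ and $e=o(t^2)$.

Let $V$ be the span of $v_1,\dots,v_k$ in $R^n$. By (2.13), $p=0$ on $V$. For large $\nu$ we have $\hat z\in\Gamma(v,\delta)$, so $z\in P$. The sequence $z$ is generic in $V$, because $\ell(z)=\ell(0)+\sum_{i=1}^ks_i(\ell(v_i)-\ell(0))$ is dominated by its first nonzero term, and $\lim s_k/t>0$.

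Put $\eta=T(\hat z,e,e)$. For every $a'$ in the span of $v_{k+1},\dots,v_{k'}$, (2.13) gives

$$p(z+a'+e)=3\eta+p_3(a'+e).\tag{2.15}$$

By (2.13) and (2.9),

$$2\eta+p_3(a+e)=T(\hat y,\hat y,a+e)=o(t^6).$$

Comparing this with (2.15) for $a'=a$, we find $p(y)=\eta+o(t^6)$.

We claim that $\eta\ge-o(t^6)$. This is clear if $k'=m$, since then $e=0$. Otherwise take

$$a'=s_{k'+1}\sum_{k<i\le k'}\delta^{\,i-k'-1}v_i=o(t^2).$$

For large $\nu$ we have $\hat z+a'+e\in\Gamma(v,\delta)$, so $z+a'+e\in P\cap B(x,t)$. Since $p_3(a'+e)=o(t^6)$, relations (2.8) and (2.15) give $3\eta\ge\eta-o(t^6)$. This proves the claim.

Hence $p(y)\ge-o(t^6)=p(z)-o(t^6)$. For large $\nu$ we have $B(z,t/2)\subset B(x,t)$, so (2.8) finishes the proof. □

**Lemma 2.9.** *Let $p$ be constant on an affine subspace $V$. Let $z\in V\cap P$ be a bounded sequence that is generic in $V$ and satisfies $\varphi_{t/2}(z)=o(t^6)$. Then $z\in L$ for all large $\nu$.*

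**Proof.** Suppose, after passing to a subsequence, that $z$ converges and never belongs to $L$. Normalize $p=0$ on $V$.

By (2.7), the slack of each constraint of $P$ either vanishes on $V$ or is at least a fixed multiple of $t$ at $z$. Let $K_1$ be the cone of directions defined by the constraints of the first kind. It contains the directions of $V$. For $\rho=c_0t$ with a small constant $c_0>0$, the sets $P$ and $z+K_1$ coincide in $B(z,2\rho)$. Hence

$$p(u+d)\ge-o(t^6)\qquad(u\in V\cap B(z,\rho),\ \ d\in K_1,\ \ |d|\le\rho).\tag{2.16}$$

*Step 1: the linear terms.* Let $g_1,\dots,g_N$ be unit generators of $K_1$. Put $q_j(u)=\nabla p(u)\cdot g_j$, a polynomial of degree at most two on $V$. Taking $d=t^3g_j$ in (2.16) shows that $q_j\ge-O(t^3)$ on $V\cap B(z,\rho)$.

Suppose that $q_j(z)\le0$ along a subsequence. Evaluate $q_j$ at $z\pm\theta\rho\xi$, where $\xi$ is a unit direction of $V$ and $\theta\in(0,1]$ is fixed. This gives

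$$|\nabla q_j(z)\cdot\xi|\le C\theta t+O(t^2)/\theta,$$

with $C$ independent of $\theta$. So the affine function $u\mapsto\nabla q_j(u)\cdot\xi$ is $o(t)$ at $z$, and by (2.7) it vanishes on $V$. Thus $q_j$ is constant on $V$. Since $-O(t^3)\le q_j(z)\le0$, the constant is zero.

We conclude that, for large $\nu$, each $q_j$ either vanishes on $V$ or is positive at $z$. Let $K_0$ be the cone generated by those $g_j$ for which $q_j$ vanishes on $V$.

By Carathéodory's theorem, each $d\in K_1$ is a nonnegative combination of the $g_j$ with coefficients at most a constant times $|d|$. For fixed $\nu$ and small $d$, deleting the terms with $q_j(z)>0$ does not increase $p(z+d)$. Since $z\notin L$, it follows that $z$ is not a local minimizer of $p$ on $z+K_0$.

For $u\in V$ and $d\in K_0$ we have

$$p(u+d)=Q_u(d)+p_3(d),\qquad Q_u(d):=\tfrac12\,d\cdot\nabla^2p(u)d,\tag{2.17}$$

and $Q_u$ is affine in $u$. Apply (2.16) to vectors of $K_0$ of length $\theta t^2$, with $\theta>0$ fixed but arbitrarily small. This gives

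$$Q_u(d)\ge-o(t^2)|d|^2\qquad(u\in V\cap B(z,\rho),\ \ d\in K_0).\tag{2.18}$$

*Step 2: the quadratic terms.* We claim that, for large $\nu$,

$$Q_u\ge0\ \text{ on }K_0\qquad\text{for all }u\in V\cap B(z,t^2).\tag{2.19}$$

If not, then along a subsequence there is such a point $u$ at which the minimum of $Q_u$ over the unit vectors of $K_0$ is $-\mu<0$. Let the minimum be attained at $d$, and assume $d\to\bar d$. By (2.18), $\mu=o(t^2)$.

The affine function $u'\mapsto Q_{u'}(d)$ on $V$ is negative at $u$, and it is at least $-o(t^2)$ on $V\cap B(u,\rho/2)$. Its slope is therefore $o(t)$. Passing to the limit, we get $Q_{u'}(\bar d)=0$ for every $u'\in V$.

Write $Q_u(\cdot,\cdot)$ for the associated bilinear form, and let $g_j$ be a generator of $K_0$. Applying (2.18) to $\bar d+\theta tg_j$, with $\theta>0$ arbitrarily small, gives $Q_u(\bar d,g_j)\ge-o(t)$. The left side is affine in $u$, and the sequence $u$ is generic in $V$. Hence $Q_u(\bar d,g_j)\ge0$ for large $\nu$, and so $Q_u(\bar d,d)\ge0$.

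Since $K_0$ is polyhedral and $d\to\bar d$, the vector $2d-\bar d$ lies in $K_0$ for large $\nu$. Its norm tends to $1$, while

$$Q_u(2d-\bar d)=4Q_u(d)-4Q_u(\bar d,d)\le-4\mu.$$

This contradicts the definition of $\mu$ and proves (2.19).

*Step 3: reduction to a fixed polynomial.* Fix one late term $z^*$ of the sequence $z$, and put $Q^*=Q_{z^*}$. The sequence is bounded, so by (2.19) there is a fixed $\beta>0$ such that, for every $\nu$,

$$(1+\beta)Q^*-\beta Q_z=Q_{z^*-\beta(z-z^*)}\ge0\quad\text{on }K_0.$$

Thus $Q_z\le MQ^*$ on $K_0$, where $M=1+1/\beta$.

By Step 1 and (2.17), the origin is not a local minimizer of $Q^*+p_3$ on $K_0$. The same is true of $MQ^*+p_3$, because

$$(MQ^*+p_3)(Md)=M^3(Q^*+p_3)(d).$$

Apply Theorem 2.5 to this fixed polynomial on $K_0$. It gives a constant $c>0$ and, for large $\nu$, vectors $d\in K_0$ with $|d|\le\rho$ and

$$p(z+d)\le MQ^*(d)+p_3(d)\le-c\rho^6.$$

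This contradicts (2.16). □

The principal result now follows quickly.

**Theorem 2.10** (Error bound for the set of local minimizers). *Let $p$ have degree at most three, let $P$ be a polyhedron, and let $X\subset P$ be bounded. There is a constant $\tau=\tau(p,P,X)$ such that*

$$\min\{r,\operatorname{dist}(x,L)\}\le\tau\,\varphi_r(x)^{1/6}\qquad\text{for all }x\in X,\ 0<r\le1.\tag{2.20}$$

**Proof.** If not, there are sequences $x\in X$ and $r\in(0,1]$ such that $t:=\min\{r,\operatorname{dist}(x,L)\}$ is positive and $\varphi_t(x)\le\varphi_r(x)=o(t^6)$. We may assume that $x\to x^*$ and $t\to t^*$.

If $t^*>0$, then $x^*$ minimizes $p$ over the points of $P$ at distance less than $t^*$ from it. Hence $x^*\in L$, contrary to $\operatorname{dist}(x,L)\ge t$.

If $t^*=0$, Lemmas 2.8 and 2.9 give points $z\in L$ with $|z-x|=o(t)$ along a subsequence. This is again contrary to $\operatorname{dist}(x,L)\ge t$. □

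Three examples show that the exponent, the residual and the degree are all essential.

**Example 2.11.** Let $P=[0,1]^3$ and

$$p(x)=x_2^3+x_3^2-2x_1x_2x_3=(x_3-x_1x_2)^2+x_2^2(x_2-x_1^2).$$

Then $p(x)\ge-4x_1^6/27$ on $P$, so $\varphi_r(0)\le4r^6/27$.

No point with $x_1<1$ is a local minimizer:

- If $x_2x_3>0$, increase $x_1$.
- If exactly one of $x_2,x_3$ is positive, decrease it.
- If $x_2=x_3=0$, there are arbitrarily close points with $x_3=x_1x_2$ and $0<x_2<x_1^2$, and there $p<0$.

Hence $\operatorname{dist}(0,L)\ge1$, and the exponent $1/6$ in (2.20) cannot be increased.

Moreover, $p(x)<0$ requires $0<x_2<x_1^2$ and $0<x_3<2x_1^3$. So no curve of degree at most two descends from the origin, and the term $r^3d_3$ in (2.2) is needed.

**Example 2.12.** Put $x_{n+1}:=0$, and let $x(t)=(t,t^2,t^4,\dots,t^{2^{n-1}})$ for small $t>0$. On $R^{2n}_+$ consider

$$p(x,y)=\sum_{i=1}^ny_i(x_{i+1}-x_i^2).$$

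Every solution of (1.2) satisfies $x_{i+1}\ge x_i^2$ for all $i$, and hence $x=0$. The point $(x(t),0)$ is therefore at distance at least $t$ from the solution set. Yet its natural residual and its residual (1.3) both equal $t^{2^n}$.

On $R^{3n}$ consider

$$p(x,y,w)=\sum_{i=1}^n\big(w_i^2+2x_iw_iy_i+x_{i+1}y_i^2\big).$$

A positive semidefinite Hessian again forces $x=0$. At $(x(t),0,0)$ the gradient vanishes, and the least eigenvalue of the Hessian is at least $-2t^{2^n}$.

So neither first-order nor second-order residuals can replace $\varphi_r$ in a dimension-free bound on all bounded sets. The restriction of Corollary 2.7 to neighborhoods of local minimizers is also necessary.

**Example 2.13.** The quartic $(x_2-x_1^2)^2$ is nonnegative, and its zero set is not a finite union of polyhedra. Hence Theorem 2.4 fails in degree four.

For the other results we use a chain of the type considered by Kollár [12]. With $e_i=x_{i+1}-x_i^2$, put

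$$p_\pm(x)=\sum_{i<n}e_i^2\pm x_n^4.$$

The origin is the only zero of $p_+$, while $p_+(x(t))=t^{2^{n+1}}$ and $|\nabla p_+(x(t))|=4t^{3\cdot2^{n-1}}$. Thus the distance bounds in Theorem 2.6 and Corollary 2.7 have no dimension-free analogue. The same holds for the gradient inequality, since an exponent $\theta$ there implies growth of order $1/(1-\theta)$.

For $p_-$ on $R^n$, the estimate $|x_n|=O(|x|^{2^{n-1}}+|e|)$ gives $\varphi_r(0)=O(r^{2^{n+1}})$. The origin is not a local minimizer, because $p_-(x(t))<0$. Any stationary point near the origin has $e=O(|x_n|^3)$. It also has $p_-=0$, because a polynomial has finitely many critical values. These two conditions force $x=0$. So $\operatorname{dist}(0,L)>0$, and Theorems 2.5 and 2.10 have no dimension-free analogue either.

**Remark 2.14.** The constant in [16] is given by a formula. Ours come from compactness, and we have no estimate of their size. Also, deciding whether $\varphi_r(x)=0$ is NP-hard already for a quadratic form on the orthant [17], as is deciding local minimality itself.

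Theorem 2.10 nevertheless applies to inexact evaluation. Let $P$ be bounded, and suppose that each step of a feasible method achieves a fixed fraction of the decrease $\varphi_\varepsilon$, where $0<\varepsilon\le1$. By (2.20), one of the first $O(\varepsilon^{-6})$ iterates lies within $\varepsilon$ of a local minimizer.

Finally, we apply Corollary 2.7 to the gradient projection method

$$x^{k+1}=\Pi_P(x^k-\alpha\nabla p(x^k)),$$

using a standard argument [5]. Suppose that $x^k\to x^*\in L$ and $0<\alpha\le1/\Lambda$, where $\Lambda$ is a Lipschitz constant of $\nabla p$ near $x^*$. Put $\Delta_k=p(x^k)-p(x^*)$. For large $k$,

$$\Delta_k-\Delta_{k+1}\ge\frac{|x^{k+1}-x^k|^2}{2\alpha},\qquad\sigma(x^{k+1})\le\frac{2\,|x^{k+1}-x^k|}{\alpha}.$$

By (2.5), $\Delta_k-\Delta_{k+1}\ge c\,\Delta_{k+1}^{4/3}$ for some $c>0$. Therefore $\Delta_k^{-1/3}$ increases by at least a fixed amount per step, as long as it is finite. Using (2.5) once more, we obtain

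$$p(x^k)-p(x^*)=O(k^{-3}),\qquad\operatorname{dist}(x^k,L)=O(k^{-1}).\tag{2.21}$$

These rates hold in every dimension, and they are attained by $\min\{x^3\mid x\ge0\}$.
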